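# ONE RANKING, EVERY BUDGET: THE OPTIMAL ASYMPTOTIC DELETION FACTOR FOR BINARY LOCAL SOFTMAX POOLING IS 4/3

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Instance attributions in multiple instance learning (MIL) are often judged by how quickly a prediction falls as instances are deleted in ranked order. The best sets to delete at different budgets need not be nested, so even an ideal ranking can lag behind them. We determine the worst-case asymptotic lag for binary softmax pooling with instance-local attention scores, which includes the ABMIL variant of Evidence-Context MIL (EC-MIL). Every bag has one ranking that, simultaneously for all $k$, matches the best deletion of $k$ instances within $\frac43k+6\sqrt k$ deletions. The ranking is computable in polynomial time from one forward pass, and no attribution method can improve the constant $4/3$. In contrast, EC-MIL's Weighted Evidence can have deletion area arbitrarily close to $1/2$ on bags of size $n$ where another ranking approaches $1/n$. For three-class probabilities or unrestricted context weights, no guarantee independent of bag size exists.

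## 1 INTRODUCTION

A MIL model predicts a label for a bag of instances, and its explanation usually takes the form of one score per instance. Since instance annotations are scarce, these scores are often evaluated by deletion (Samek et al., 2016). Instances are removed from highest score to lowest, and a small area under the perturbation curve (AUPC) is read as evidence of faithfulness.

EC-MIL (Anonymous, 2027) performs well under this test. It computes each logit as a convex combination of instance-local evidence and uses the summands, called Weighted Evidence (WE), as attributions. Its authors report that WE has the lowest mean AUPC among the methods they evaluate on the same EC predictors, on both whole-slide images and mutation bags. These comparisons leave open how much better a ranking could be.

The natural benchmark deletes the best subset of each size. It may choose a new subset at every budget, whereas a ranking cannot take a deletion back. Softmax normalization makes this distinction matter, because deleting an instance also increases the weight of every survivor.

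We measure the resulting loss by the number of deletions a ranking needs to catch up with the benchmark. Our main contributions are as follows:

- For binary pooling with instance-local scores, we construct one ranking that matches every budget $k$ within $\frac43k+6\sqrt k$ deletions. No assumption is made on the distribution or range of the evidence and the positive weights.
- We show that the constant $4/3$ is optimal, even for randomized methods with unlimited computation.
- We give examples showing that WE has no comparable guarantee, and that no ranking has one for three-class probabilities or unrestricted context.

## 2 RELATED WORK

### 2.1 Optimizing Deletion Metrics

Zhou & Shah (2023) optimize faithfulness metrics directly by beam search. Edin et al. (2024) use exhaustive and beam search to compute or estimate the attainable range of such metrics. For additive models, sorting the contributions is optimal (Hama et al., 2023). Møller et al. (2026) connect optimal rankings to optimal subsets under the assumption that those subsets are nested. We quantify the loss for softmax pooling, where this assumption can fail.

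### 2.2 Weighted Averages and Incremental Solutions

For a single budget, our benchmark is the problem of dropping items to optimize a weighted average. Eppstein & Hirschberg (1997) solve it in linear time by viewing the items as lines in a threshold parameter, a view we also use. Kane & Kane (2006) observe that its solutions need not be nested.

Nested solutions with enlarged budgets are studied by Chrobak et al. (2008), whose online-bidding method gives factors $4$ deterministically and $e$ with randomization. Their doubling argument carries over to our problem and gives factor $4$. We know of no sharper published bound specific to weighted averages. Our proof uses least concave majorants, as in isotonic regression (Barlow et al., 1972), and standard iterative rounding (Lau et al., 2011).

## 3 DELETION UNDER LOCAL SOFTMAX POOLING

### 3.1 Problem Formulation

Consider a bag with instances $[n]=\{1,\dots,n\}$. Pooling is *local* if the attention score of an instance does not depend on its companions. Let $w_i>0$ be the exponential of that score, and let $e_i$ be the evidence for the target class minus the evidence for the other class. A nonempty sub-bag $S$ then has margin

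$$z(S)=\frac{\sum_{i\in S}w_ie_i}{\sum_{i\in S}w_i}.\tag{1}$$

Its target probability is $\sigma(z(S))$, where $\sigma$ is the sigmoid. This covers binary EC-ABMIL and binary ABMIL with a linear head (Ilse et al., 2018). With more classes, any fixed logit or logit difference still has the form (1).

For a ranking $\pi$, let $z^\pi_T$ be the margin after its first $T$ instances are deleted. For $0\le k\le n-1$, define

$$z_k^*=\min_{|D|=k}z([n]\setminus D),\qquad T_\pi(k)=\min\{T\le n-1:z_T^\pi\le z_k^*\},\tag{2}$$

with $\min\emptyset=\infty$. The sequence $z_k^*$ is nonincreasing, since deleting an instance of largest evidence cannot raise an average.

### 3.2 Main Results

**Theorem 1 (upper bound).** *For every bag with margins (1), there is a ranking $\pi$ with nonincreasing $z_T^\pi$ such that*

$$T_\pi(k)\le\tfrac43k+6\sqrt k\qquad\text{for all }0\le k\le n-1.\tag{3}$$

*For rational $(w_i,e_i)$, it can be computed from these numbers in polynomial time.*

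**Theorem 2 (lower bound).** *For every integer $q\ge1$, there is a bag of $3q+1$ instances with margins (1) on which every ranking satisfies*

$$T_\pi(q)+T_\pi(2q)\ge4q.\tag{4}$$

Thus $T_\pi(k)\ge\frac43k$ for $k=q$ or $k=2q$, and the same holds in expectation for a randomized ranking. No guarantee of the form $\rho k+o(k)$, uniform over bags, is possible with $\rho<4/3$.

## 4 THEORETICAL ANALYSIS OF DELETION RANKINGS

We first show how two budgets can conflict. We then show that arbitrarily many budgets force no larger factor.

### 4.1 A Conflict between Two Budgets

*Proof of Theorem 2.* Put $E=4q$ and take the following bag.

| Type | Count | Weight of each | Evidence |
|---|---|---|---|
| Light | $q$ | $1/(q(E+1))$ | $E$ |
| Heavy | $2q$ | $1$ | $1+1/(2q)$ |
| Opposing | $1$ | $1/(E+1)$ | $-E$ |

Deleting all light instances gives margin $1$, and deleting all heavy instances gives margin $0$. Hence $z_q^*\le1$ and $z_{2q}^*\le0$.

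Assume $T_\pi(2q)<\infty$, and suppose that $a$ light and $h$ heavy instances have been deleted by time $T_\pi(q)$. The opposing instance must remain, and $\sum w_i(e_i-1)\le0$ over the survivors. This gives

$$h\ge2(q-a)\frac{E-1}{E+1}>2(q-a)-1.$$

Since $h$ is an integer, $T_\pi(q)\ge2q-a$.

Each heavy instance has $w_ie_i>1$, while the only negative term exceeds $-1$. Reaching margin $0$ therefore requires deleting every heavy instance. As $T_\pi(2q)\ge T_\pi(q)$, we get $T_\pi(2q)\ge2q+a$. Adding the two bounds proves (4). ∎

### 4.2 Meeting All Budgets at Once

Associate with instance $i$ the line $g_i(u)=w_i(e_i+u)$. Then $z(S)\le-u$ exactly when $\sum_{i\in S}g_i(u)\le0$. The main step allows fractional deletion and has no additive loss.

**Theorem 3 (fractional deletion).** *Let $g_i(u)=a_i+w_iu$ with $w_i\ge0$ for $i\in[n]$. Let $u_1<\dots<u_m$, and let $0\le k_1\le\dots\le k_m\le n$ be integers. Suppose that, for each $j$, the $n-k_j$ smallest values $g_i(u_j)$ have nonpositive sum. Then there are numbers $0\le x_{i1}\le\dots\le x_{im}\le1$ such that*

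$$\sum_ix_{ij}\le\tfrac43k_j,\qquad\sum_i(1-x_{ij})g_i(u_j)\le0\qquad\text{for every }j.\tag{5}$$

As the budget grows, an instance can leave the optimal set only in exchange for one of at least the same weight. The optimal sets can therefore be arranged into *slots* whose weights never decrease. We bound the dual of (5) one slot at a time. Within a slot, the constant comes from $4\psi(1-\psi)\le1$, and a quadratic cancellation prevents successive exchanges from increasing it.

Appendix A proves Theorem 3. Appendix B rounds the fractional solution and proves Theorem 1.

**Implications for deletion area.** Define $\mathrm{AUPC}(\pi)=\frac1n\sum_{T=0}^{n-1}\sigma(z_T^\pi)$, and define $\mathrm{AUPC}^*$ in the same way from $z_k^*$. This uses every deletion step short of the empty bag, in place of EC-MIL's 101-point grid. If the benchmark exceeds a probability level at exactly $k$ steps, the ranking of Theorem 1 exceeds it at no more than $\frac43k+6\sqrt k$ steps. Integrating over levels and applying Jensen's inequality gives

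$$\mathrm{AUPC}(\pi)\le\tfrac43\,\mathrm{AUPC}^*+6\sqrt{\mathrm{AUPC}^*/n}.\tag{6}$$

## 5 EXAMPLES

### 5.1 Weighted Evidence

Give the two classes evidence $e_i/2$ and $-e_i/2$, so that target-class WE ranks instances by $w_ie_i$. This order reaches a nonpositive margin as early as possible, but it can perform poorly at other levels.

For $n\ge3$ and $L>1$, take $(w_1,e_1)=(1,1)$ and $(w_2,e_2)=(L,-1/(2L))$. Give every other instance weight $1/(4nL)$ and evidence $-L$. The full bag has positive margin.

WE deletes instance 2 last, so $|z_T^{\mathrm{WE}}|\le1/L$ throughout. Deleting instances 1 and 2 first gives margin $-L$. Hence $T_{\mathrm{WE}}(2)=\infty$, and as $L\to\infty$ the two rankings have AUPC tending to $1/2$ and $1/n$, respectively.

### 5.2 Three Classes

Define $T_\pi$ using the softmax probability of the first class in place of $z$. Take equal weights, $q$ instances with evidence $(0,0,-4)$, and one special instance with evidence $(0,-q-1,1)$. The odds against the first class are:

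- below $e^{-1}+e^{-3/2}<1$ when both kinds of instance remain;
- equal to $1+e^{-4}$ when only ordinary instances remain;
- above $2$ when only the special instance remains.

A ranking with $T_\pi(q)<\infty$ must delete the special instance last, and then $T_\pi(1)=q$. So no bound $T_\pi(k)\le f(k)$ with $f$ independent of $n$ is possible.

### 5.3 Context-Dependent Weights

Take two classes and $n\ge q+3$ distinct instances, where $q\ge2$. One instance has evidence $-3$ and the others have evidence $3$. Unrestricted context weights can give any margin in $(-3,3)$ to each sub-bag containing both signs.

Choose disjoint sets $D,D'$ of positive instances with $|D|=1$ and $|D'|=q$. Assign margin $-1$ to $[n]\setminus D$, margin $-2$ to $[n]\setminus D'$, and margin $1$ to every other mixed sub-bag. A ranking that starts with $D$ has $T_\pi(q)\ge n-1$, and any other ranking has $T_\pi(1)\ge q$. Choosing $q>f(1)$ and then $n-1>f(q)$ again rules out every bound $f$.

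## 6 CONCLUSION AND LIMITATIONS

For binary local softmax pooling, using one ranking for all deletion budgets costs an asymptotic factor of exactly $4/3$ in the worst case. The evidence and weights exposed by EC-ABMIL suffice to attain this factor, although sorting by their product does not.

Our ranking requires linear programming and is not a signed decomposition of the logit. We have not evaluated it on trained models. The additive term in (3) matters at small budgets, and we do not claim that either this term or the area bound (6) is optimal.

## A PROOF OF THE FRACTIONAL BOUND

### A.1 Notation

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For positive multipliers $\mu_1,\dots,\mu_m$ and $\nu_1,\dots,\nu_m$, we use the following symbols. Prefix sums are defined for $1\le j\le m+1$.

| Symbol | Meaning |
|---|---|
| $P_j$, $Q_j$, $U_j$ | $\sum_{l<j}\nu_l$, $\ \sum_{l<j}\mu_l$, $\ \sum_{l<j}\nu_lu_l$ |
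| $\Gamma_j$ and $\Lambda$ | $P_j-Q_j$ and $P_{m+1}$ |
| $\nu(C)$ and $\mu(C)$ | Total multipliers of an index interval $C$ |
| $c(C)$ | Its center, $\sum_{l\in C}\nu_lu_l/\nu(C)$ |

We use summation by parts in the following form.

**(SP)** If all partial sums of $d_1,\dots,d_N$ are nonpositive and $\chi_1\ge\dots\ge\chi_N$, then $\sum_l\chi_ld_l\le0$, provided that $\chi_N\ge0$ or $\sum_ld_l=0$.

### A.2 The Dual Inequality

Each row $(x_{i1},\dots,x_{im})$ ranges over a simplex whose vertices are the nondecreasing 0–1 vectors. Its minimum contribution to

$$\sum_{i,j}\big[\mu_jx_{ij}+\nu_j(1-x_{ij})g_i(u_j)\big]$$

is therefore $A(a_i,w_i)$, where

$$A(a,w)=\min_{1\le j\le m+1}\big(aP_j+wU_j+Q_{m+1}-Q_j\big).$$

If (5) were infeasible, separation would give nonnegative multipliers violating

$$\sum_iA(a_i,w_i)\le\tfrac43\sum_j\mu_jk_j.\tag{A1}$$

By continuity they could be taken strictly positive. It thus suffices to prove (A1) for positive multipliers.

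### A.3 Clusters of Thresholds

For $w\ge0$, let $\Phi_w$ be the least concave majorant on $[0,\Lambda]$ of the points $(P_j,Q_j-wU_j)$. Call $j$ a *contact* if its point lies on the graph of $\Phi_w$. Consecutive contacts $s<s'$ define a *$w$-cluster* $\{s,\dots,s'-1\}$, with *range* $[P_s,P_{s'})$. Let $C_w(j)$ be the $w$-cluster containing $j$.

**Refinement.** An index $j$ is a contact exactly when it maximizes $Q_l-wU_l-aP_l$ over $l$ for some $a$. For $j\le m$, it also maximizes $u_jP_l-U_l$. Adding a positive multiple of this expression shows that a contact remains a contact when $w$ increases. Clusters therefore only split, and they change finitely often.

The value $\Phi_w(p)$ is continuous in $w$. Outside those finitely many changes, linear interpolation gives

$$-\partial_w\Phi_w(p)=U_s+c(C)(p-P_s)\tag{A2}$$

whenever $p$ is in the closed range of a $w$-cluster $C$ with first index $s$.

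**Normalization.** Since $\Phi_w$ is concave,

$$A(a,w)=Q_{m+1}+\min_p\big(ap-\Phi_w(p)\big)=wU_{m+1}+\int_0^\Lambda\min\{a,\Phi_w'(p)\}\,dp.\tag{A3}$$

Contacts at $w=0$ are contacts for every $w$. By (A3), $A$ is then the sum of the corresponding quantities for the separate $0$-clusters, so it suffices to prove (A1) for one such cluster $C$.

Multiply $\nu$ by $\mu(C)/\nu(C)$ and divide all lines by the same number. This preserves (A1) and the hypotheses of Theorem 3. We may therefore assume

$$\Phi_0(p)=p,\qquad\Gamma_j\ge0,\qquad Q_{m+1}=\Lambda.\tag{A4}$$

**Lemma 1.** *Let $s\le m$ be a contact at $w$, and put $y_l=1+\int_0^w\big(u_l-c(C_\omega(s))\big)d\omega$. Then $\sum_{l=s}^j(\mu_l-y_l\nu_l)\le0$ for $s\le j\le m$. Moreover, $y_l$ is positive and nondecreasing for $l\ge s$.*

*Proof.* By (A2) and (A4), the slope of $\Phi_w$ on $(P_s,P_{s+1})$ is $X=1-\int_0^wc(C_\omega(s))\,d\omega$. Thus $y_l=X+wu_l$, which is nondecreasing. The line of slope $X$ through the $s$-th point lies above all later points, which is the stated inequality. Taking $j=s$ gives $y_s>0$. ∎

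**Lemma 2.** *Let $K$ be a $w$-cluster with first index $s$, and put*

$$V(K,w)=\int_0^w\Big[\big(c(K)-c(C_\omega(s))\big)^+\Big]^2d\omega.$$

*Then $\sum_{l<s}(c(K)-u_l)(\nu_l-\mu_l)\ge\nu(K)V(K,w)$.*

*Proof.* For $j\le m$, define

$$h_\omega(j)=\sum_{l\in C_\omega(j),\ l\ge j}\nu_l\big(u_l-c(C_\omega(j))\big)\ge0.$$

By (A2), the nonnegative quantity $\Phi_\omega(P_j)+\omega U_j-Q_j$ has derivative $-h_\omega(j)$ in $\omega$. It starts at $\Gamma_j$, so $\Gamma_j\ge\int_0^wh_\omega(j)\,d\omega$.

Let $j(x)=\min(\{s\}\cup\{j:u_j>x\})$. The left side of the claim equals

$$\int_{-\infty}^{c(K)}\Gamma_{j(x)}\,dx\ \ge\ \int_0^w\int_{-\infty}^{c(K)}h_\omega(j(x))\,dx\,d\omega.$$

Fix $\omega\le w$, write $C=C_\omega(s)\supseteq K$, and suppose $c(C)\le x<c(K)$. Then $j(x)\in C$ and $j(x)\le s$. Every $l\in C\setminus K$ with $l\ge j(x)$ has $u_l>c(C)$. Hence $h_\omega(j(x))\ge\nu(K)(c(K)-c(C))$. Integrating over these $x$ and then over $\omega$ proves the claim. ∎

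### A.4 Reduction to a Single Slot

Put $\hat\nu_j=\frac23\nu_j+\frac13\mu_j$, with prefix sums $\hat P_j$, and define

$$\tilde P_j=\min_{r\le j}\Big(\hat P_r+\tfrac43(Q_j-Q_r)\Big),\qquad\tilde\nu_j=\tilde P_{j+1}-\tilde P_j,\qquad\tilde U_j=\sum_{l<j}\tilde\nu_lu_l.\tag{A5}$$

Equivalently, $\tilde P_1=0$ and $\tilde P_{j+1}=\min\{\hat P_{j+1},\tilde P_j+\frac43\mu_j\}$. Together with (A4), these formulas give

$$0<\tilde\nu_j\le\tfrac43\mu_j,\qquad Q_j\le\tilde P_j\le\hat P_j\le P_j,\qquad\tilde P_{m+1}=\Lambda.\tag{A6}$$

Set $G_j(w)=\Lambda-\Phi_w(\tilde P_j)-w\tilde U_j$. By (SP), $G_{m+1}(w)=w(U_{m+1}-\tilde U_{m+1})\le0$.

Let $D_j$ consist of $k_j$ indices with the largest values $g_i(u_j)$. In (A3) for instance $i$, bound the minimum on $[\tilde P_j,\tilde P_{j+1}]$ by $\Phi'_{w_i}$ if $i\in D_j$, and by $a_i$ otherwise. This gives

$$A(a_i,w_i)\le G_{m+1}(w_i)+\sum_{j:\,i\notin D_j}\tilde\nu_jg_i(u_j)+\sum_{j:\,i\in D_j}\big(G_j(w_i)-G_{j+1}(w_i)\big).$$

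By hypothesis, the middle terms have nonpositive sum over $i$. Dropping them, and dropping $G_{m+1}(w_i)$ for $i\notin D_m$, yields

$$\sum_iA(a_i,w_i)\le\sum_{i\in D_m}G_{m+1}(w_i)+\sum_j\sum_{i\in D_j}\big(G_j(w_i)-G_{j+1}(w_i)\big).\tag{A7}$$

Suppose $i\in D_j\setminus D_{j+1}$ and $i'\in D_{j+1}\setminus D_j$. Then $g_{i'}-g_i$ is nonpositive at $u_j$ and nonnegative at $u_{j+1}$, so $w_{i'}\ge w_i$. At least as many indices enter as leave. Consequently, the $\xi$-th largest weight in $D_j$ is nondecreasing in $j$ once $k_j\ge\xi$. Call this sequence *slot $\xi$*.

Group the terms of (A7) by slots. A slot that first appears at index $b$, with weights $v_b\le\dots\le v_m$, contributes the left side of the following inequality.

**Lemma 3.** *If $0=v_{b-1}\le v_b\le\dots\le v_m$, then*

$$G_b(0)+\sum_{j=b}^m\big(G_j(v_j)-G_j(v_{j-1})\big)\le\tfrac43\sum_{j=b}^m\mu_j.\tag{A8}$$

Exactly $k_j$ slots have appeared by index $j$. Summing (A8) over slots therefore proves (A1), and hence Theorem 3.

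### A.5 Upper Bound for a Single Slot

*Proof of Lemma 3.* Let $L$ denote the sum over $j$ on the left of (A8). Choose $r\le b$ attaining the minimum that defines $\tilde P_b$. Then $\tilde P_r=\hat P_r$, since a smaller value of $\tilde P_r$ would also lower $\tilde P_b$. We will show that

$$L\le\Gamma_r+\tfrac13(\Lambda-P_r).\tag{A9}$$

This suffices, because $G_b(0)=\Lambda-\frac23P_r-\frac13Q_r-\frac43(Q_b-Q_r)$, and adding (A9) gives $G_b(0)+L\le\frac43(\Lambda-Q_b)$.

**Step 1: integrate over weights.** For $0\le w<v_m$, let $t(w)$ be the index $j\ge b$ with $v_{j-1}\le w<v_j$. Let $K_w$ be the $w$-cluster whose range contains $\tilde P_{t(w)}$. Denote its first index by $s(w)$ and its center by $c_w$.

The function $t$ is nondecreasing and clusters only split, so $s$ is nondecreasing. By (A6), $s(w)\le t(w)$. Equation (A2) gives $L=\int_0^{v_m}H(w)\,dw$, where

$$H(w)=\sum_{l<t(w)}(c_w-u_l)\tilde\nu_l-\sum_{l<s(w)}(c_w-u_l)\nu_l.$$

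Put $q(w)=\max\{s(w),r\}$. By (SP) and (A6), replacing $\tilde\nu_l$ with $\hat\nu_l$ for $l<q(w)$ cannot decrease this expression. Indeed, the coefficients $c_w-u_l$ are nonnegative if $q(w)=s(w)$, and the two total masses agree if $q(w)=r$. Since $\hat\nu-\nu=-\frac13(\nu-\mu)$, Lemma 2 gives

$$H(w)\le\sum_{s(w)\le l<r}(c_w-u_l)\hat\nu_l+\sum_{q(w)\le l<t(w)}(c_w-u_l)\tilde\nu_l-\tfrac13\nu(K_w)V(K_w,w).$$

For each $l$, let $\Omega_l$ be the length of the initial interval $\{w:s(w)\le l\}$. Define

$$\phi_l=\int_0^{\Omega_l}(c_w-u_l)\,dw,\qquad\psi_l=\max_{0\le\theta\le\Omega_l}\int_\theta^{\Omega_l}(c_w-u_l)\,dw\ \ge0,$$

$$R_l=\int_0^{v_m}\mathbf 1[l\in K_w]\,V(K_w,w)\,dw\ \ge0.$$

For $l\ge r$, the set $\{w:q(w)\le l<t(w)\}$ is empty or an interval ending at $\Omega_l$. Integrating the bound on $H$ and using $\tilde\nu_l\le\frac43\mu_l$, we obtain

$$L\le\sum_{l<r}\phi_l\hat\nu_l+\tfrac43\sum_{l\ge r}\psi_l\mu_l-\tfrac13\sum_lR_l\nu_l.\tag{A10}$$

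**Step 2: bound each index.** Divide $\{1,\dots,m\}$ into *phases*, the maximal intervals on which $\Omega_l$ is constant. Fix a phase with first index $f$ and value $\Omega$. Either $f=1$, or $s(w)=f$ for some $w<\Omega$. In both cases $f$ is a contact at $\Omega$. For $l$ in this phase, put

$$d_w=c(C_w(f)),\qquad y_l=1+\int_0^\Omega(u_l-d_w)\,dw,$$

so that Lemma 1 applies to these $y_l$.

For $w<\Omega$ we have $s(w)\le f$, so $K_w$ equals or precedes $C_w(f)$. Hence $c_w\le d_w$, and

$$\phi_l\le1-y_l.\tag{A11}$$

Let $\theta$ attain the maximum defining $\psi_l$. The same comparison gives $y_l\le1-\psi_l+\int_0^\theta(u_l-d_\omega)^+d\omega$. Therefore

$$4\psi_ly_l\le4\psi_l(1-\psi_l)+\int_\theta^\Omega\!\int_0^\theta4\,(c_w-u_l)^+(u_l-d_\omega)^+\,d\omega\,dw.$$

Only those $w$ with $c_w>u_l$ contribute to the double integral. For such $w$, we have $s(w)\le f\le l<\max K_w$. Thus $K_w$ contains both $f$ and $l$, and $d_\omega=c(C_\omega(s(w)))$ for $\omega\le w$. By the arithmetic–geometric mean inequality, the inner integral is at most $V(K_w,w)$. Hence

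$$4\psi_ly_l\le1+R_l.\tag{A12}$$

**Step 3: sum over phases.** Define $\chi_l=\max\{4\psi_l,\,4-y_l\}$ for $l<r$, and $\chi_l=4\psi_l$ for $l\ge r$. Equations (A10) and (A11) imply

$$3(L-\Gamma_r)\le\sum_l\chi_l\mu_l-\sum_{l<r}(1+2y_l)\nu_l-\sum_lR_l\nu_l.\tag{A13}$$

Within a phase, $\psi_l$ is nonincreasing and $y_l$ is nondecreasing. Thus $\chi_l$ is nonnegative and nonincreasing there. Lemma 1 and (SP), applied to each phase, give $\sum_l\chi_l\mu_l\le\sum_l\chi_ly_l\nu_l$.

By (A12) and the inequality $(4-y)y\le1+2y$,

$$\chi_ly_l\le\begin{cases}1+2y_l+R_l,&l<r,\\1+R_l,&l\ge r.\end{cases}$$

Substitution into (A13) cancels every $R_l$ and leaves $3(L-\Gamma_r)\le\sum_{l\ge r}\nu_l$. This is (A9). ∎

## B FROM FRACTIONAL DELETION TO A RANKING

We now prove Theorem 1. Since $T_\pi(0)=0$, assume $n\ge2$ and $k\ge1$.

### B.1 Rounding to Nested Sets

Take the budgets $\min\{J^2,n-1\}$ for $J=1,\dots,\lceil\sqrt{n-1}\rceil$. Among budgets with equal optimal margin, retain only the smallest. Call the retained budgets $k_1<\dots<k_m$.

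Theorem 3 applies with $u_j=-z^*_{k_j}$ and $g_i(u)=w_i(e_i+u)$. Its solution also satisfies

$$\sum_ix_{ij}\le\tfrac43k_j,\qquad\sum_i(1-x_{ij})g_i(u_j)^+\le\sum_ig_i(u_j)^-.\tag{B1}$$

The second inequality is preserved when any $x_{ij}$ increases.

Set $S_{m+1}=[n]$. For $j=m,\dots,1$, consider the polytope of nondecreasing rows in $[0,1]^j$ that vanish outside $S_{j+1}$ and satisfy (B1) at levels $1,\dots,j$. Choose a vertex, and put $S_j=\{i:x_{ij}>0\}$. The first $j-1$ columns of this vertex are supported on $S_j$, so the next polytope is nonempty.

At most $2j$ rows of the vertex are nonintegral. Each nonintegral row admits a two-sided perturbation within its simplex. With more than $2j$ such rows, some nonzero combination of these perturbations would preserve all $2j$ left sides of (B1), contradicting extremality.

We obtain $S_1\subseteq\dots\subseteq S_m$ with

$$|S_j|\le\tfrac43k_j+2j,\qquad\sum_{i\notin S_j}w_i(e_i-z^*_{k_j})^+\le\sum_iw_i(z^*_{k_j}-e_i)^+.\tag{B2}$$

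### B.2 Ordering the Instances

List the instances so that each $S_j$ is a prefix. At every step, delete the first surviving instance whose evidence exceeds the current margin $z$. If there is none, all survivors have evidence $z$, and we delete any of them. The margin never increases, so every deleted instance has evidence at least the current margin.

Suppose that $z>z^*_{k_j}$ but no survivor in $S_j$ has evidence above $z$. Then

$$0=\sum_{i\text{ surviving}}w_i(e_i-z)\le\sum_{i\notin S_j}w_i(e_i-z)^+-\sum_iw_i(z-e_i)^+<0,$$

where the strict inequality follows from (B2) and $z>z^*_{k_j}\ge\min_ie_i$. This is a contradiction.

Hence, while $z>z^*_{k_j}$, at least two instances survive and the next deletion lies in $S_j$. The margin therefore reaches $z^*_{k_j}$ within $\min\{|S_j|,n-1\}$ steps.

Given $k$, put $J=\lceil\sqrt k\rceil$, so that $J-1\le\sqrt{k-1}$. Some retained index $j\le J$ has $k_j\le J^2$ and $z^*_{k_j}\le z^*_k$. Consequently,

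$$T_\pi(k)\le\tfrac43J^2+2J\le\tfrac43k+\tfrac{14}3\sqrt{k-1}+2\le\tfrac43k+6\sqrt k,$$

where the last step is the Cauchy–Schwarz inequality.

Each $z^*_{k_j}$ is a minimum weighted average over subsets of fixed size with positive weights, and can be computed in $O(n)$ arithmetic operations (Eppstein & Hirschberg, 1997). The remaining work is to find vertices of $O(\sqrt n)$ rational polytopes of polynomial description size and to run the deletion rule above. The total time is polynomial. ∎
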